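\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Diffs}{\mathrm{Diff}^s(M)}
\newcommand{\Xs}{\mathfrak{X}^s(M)}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dt}{\Delta t}
\newcommand{\Ksel}{\tilde{\mathcal{K}}_{\dt}}

\title{A Short Proof of the Approximation Theorem\\ for Diffeomorphic Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Taylor, Bihlo and Nave that a neural operator acting through diffeomorphisms can match, in mean square, the accuracy of an optimal registration. The known argument selects minimizers measurably and applies a universal approximation theorem for measurable operators. Ours uses neither step. We run a polygonal path through a dense set of deformations, so that only a scalar position on the path has to be learned, and we obtain the network from the Stone--Weierstrass theorem. The proof takes about a page. It applies on a general compact manifold, keeps every output inside the chart, and identifies the infimum of the error. For a non-polynomial activation, two hidden layers with a spatial average between them suffice.
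\end{abstract}

\section{Introduction}

Neural operators \cite{li,kovachki23} are widely used as surrogates for the solution maps of evolution equations. When the field is transported by a flow, one may predict a deformation of the domain and obtain the new field by composition. Taylor, Bihlo and Nave \cite{tbn} developed this idea into a learning method which preserves the relabelling symmetry of transport exactly.

Their main theoretical result \cite[Theorem 4]{tbn} compares the learned deformation with one that solves a registration problem separately for each input. It says that, on a bounded set of inputs, the mean square error of a suitable network exceeds that of the registration by an arbitrarily small amount. This theorem is the subject of the present work.

\subsection{Approximation theory for operator learning}

Universal approximation of operators on compact sets goes back to Chen and Chen \cite{chen}. Kovachki, Lanthaler and Mishra \cite{klm} proved it for the Fourier neural operator (FNO) by emulating a truncated Fourier transform, a finite-dimensional network and the inverse transform. A further cut-off argument, as in \cite{lmk}, extends it to measurable operators in mean square. Lanthaler, Li and Stuart \cite{lls} showed that a spatial average provides enough nonlocality, and the networks used below are a variant of theirs. Related results treat Laplacian eigenbases on manifolds \cite{norm} and networks built on linear measurements \cite{krylov,ismailov}.

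\textbf{Selection of Minimizers.} The only proof of \cite[Theorem 4]{tbn} known to us is the original one, which has three stages. A measurable selector of the registration problem is first obtained from the Kuratowski--Ryll-Nardzewski theorem, using weak compactness of velocity fields and the results of Bruveris and Vialard \cite{bv} on Sobolev flows. The selector is then approximated in a chart by \cite[Theorem 18]{klm}. Finally, the error is carried to the field space by the differentiability of composition and Lipschitz bounds for the chart. The second stage leaves two points to be supplied: the quoted theorem concerns the torus, and a mean square bound does not by itself keep the outputs in the domain of the chart.

\textbf{Density Arguments.} Our ingredients have classical origins. Differentiating an activation with respect to its weights to produce monomials is the device of Leshno, Lin, Pinkus and Schocken \cite{leshno}. Applying the Stone--Weierstrass theorem to exponentials is standard for ridge functions \cite{diaconis}, and networks with infinite-dimensional inputs are treated by such methods in \cite{stinchcombe}. Bounded sets are made compact by weakening the topology in \cite{cuchiero}. Approximating the optimal value instead of an optimizer is the viewpoint of the interchange theorem for integral functionals \cite[Theorem 14.60]{rw} and of work on the Bayes risk \cite{steinwart}. Exact non-convex constraints on network outputs are obtained by other means in \cite{kratsios}.

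\subsection{Contributions}

Our contribution is an arrangement of these ideas which removes all three stages. Finitely many deformations already achieve nearly the optimal error. We place them on a polygonal path in the chart, so that choosing among them means choosing one real number. A continuous approximation of that number never leaves the path, and the compactness of the path gives both the chart constraint and a dominating function for the error.

The density statement we need is proved in full. No selection theorem is used, nor any universal approximation theorem, even in finite dimensions. The argument also does without the existence of minimizers and without any Lipschitz estimate. Its conclusion is stronger than that of \cite{tbn}, since the network competes with every deformation in a connected chart, whether or not it minimizes the registration energy.

\noindent\textbf{Organization.} Section \ref{sec:background} fixes the architecture and the problem. Section \ref{sec:results} states the results and recovers the theorem of \cite{tbn}. Section \ref{sec:conclusion} discusses their scope, and Appendix \ref{app:proofs} contains the proofs.

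\section{Background and Motivation}
\label{sec:background}

\subsection{Operator Approximations}
\label{sec:architecture}

Let $M$ be a compact Riemannian manifold of dimension $d$ and let $s>d/2+1$. The field spaces are $U=H^{s+1}(M,\mathbb R^m)$ and $V=H^s(M,\mathbb R^m)$. We write $\Xs$ for the separable Hilbert space of $H^s$ vector fields and $\Diffs$ for the group of $H^s$ diffeomorphisms. As in \cite{tbn}, a neural operator is a composition $\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal R$ of a lifting, a projection and hidden layers
\begin{equation*}
\mathcal L_k[z](x)=\sigma\Big(W_kz(x)+b_k(x)+\int_M\kappa_k(x,y)z(y)\,dy\Big).
\end{equation*}
The activation $\sigma\in C^\infty(\mathbb R)$ acts on each component. We take it to be non-polynomial, as does the theorem of \cite{klm} on which \cite{tbn} relies. Nonlinear polynomials are covered by a remark in Appendix \ref{app:density}.

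The output channels are read as coefficients with respect to fixed smooth vector fields $X_1,\dots,X_p$ which span every tangent space. The biases are drawn from a linear space $\mathcal P\subseteq C^\infty(M)$ which contains the constants and is dense in $H^s(M)$. On $\mathbb T^d$ we take the coordinate fields and the trigonometric polynomials. By a partition of unity, every smooth vector field is a combination of the $X_i$ with smooth coefficients. Hence the fields $bX_i$ with $b\in\mathcal P$ span a dense subspace of $\Xs$.

We need only the networks in the second of the two linear spaces
\begin{equation}
\label{networks}
\begin{aligned}
\mathscr F&=\operatorname{span}\Big\{u\mapsto\int_M\sigma\big(a\cdot u(x)+b(x)\big)\,dx\;:\;a\in\mathbb R^m,\ b\in\mathcal P\Big\},\\
\mathscr N&=\operatorname{span}\Big\{u\mapsto\sigma\big(f(u)+b\big)X_i\;:\;f\in\mathscr F,\ b\in\mathcal P,\ 1\le i\le p\Big\}.
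\end{aligned}
\end{equation}
Each element of $\mathscr N$ is a neural operator with $L=2$. The maps $\mathcal R$ and $\mathcal Q$ are pointwise linear, the first layer has $W_1=I$ and $\kappa_1=0$, and the second has $W_2=0$ and a constant kernel. On the torus this is an FNO whose kernels retain only the zero mode.

\subsection{The Lifting Problem}
\label{sec:problem}

The setting of \cite[Section 3.3]{tbn} is the continuous action
\begin{equation}
\label{action}
\Psi:\Diffs\times U\to V,\qquad \Psi(\varphi,u)=u\circ\varphi .
\end{equation}
That paper uses the differentiability of $\Psi$, citing \cite{ikt} (see Theorem 1.2 and Remark 1.5 there). We use only its continuity and its linearity in $u$. Deformations are parametrized by a continuous map $J:\mathcal U\to\Diffs$ with $J(0)=\id$, where $\mathcal U\subset\Xs$ is an open neighbourhood of $0$. Let $\mathcal U_0$ be the connected component of $\mathcal U$ containing $0$.

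Fix an evolution operator $\Phi_{\dt}:U\to V$, a Borel probability measure $\mu$ on $U$ and a bounded measurable set $K\subset U$. Errors are measured by $\norm{G}_{L^2(\mu,K)}^2=\int_K\norm{G(u)}_s^2\,d\mu(u)$, with the same notation for scalar functions. A \emph{selector} is a measurable map $\Ksel:U\to\Diffs$ whose value at $\mu$-almost every $u$ minimizes
\begin{equation*}
E(\varphi;u)=\norm{\Phi_{\dt}(u)-u\circ\varphi}_s^2+\tfrac12\dist_s^2(\id,\varphi).
\end{equation*}
Here $\dist_s$ is the length distance of the right-invariant $H^s$ metric. The theorem of \cite{tbn} is stated under the standing bound
\begin{equation}
\label{step}
\norm{\Phi_{\dt}(u)-u}_s^2\le\rho(\dt),
\end{equation}
which we require only for $u\in K$. Comparison with $\varphi=\id$ then places every minimizer in the ball $D=\{\varphi:\tfrac12\dist_s^2(\id,\varphi)\le\rho(\dt)\}$. Two kinds of chart are considered there.
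\begin{itemize}
\item[(a)] $J$ is a local chart, in particular a homeomorphism onto its image for $\dist_s$, and the step is small enough that $D\subset J(\mathcal U)$.
\item[(b)] $M=\mathbb T^d$, $\mathcal U=\{v:\det(I+\nabla v)>0\}$ and $J(v)=\id+v \bmod 2\pi$.
\end{itemize}
The inclusion in (a) is implicit in \cite{tbn}, where \eqref{step} confines the minimizers so that $J^{-1}\circ\Ksel$ can be formed. Section \ref{sec:selectors} shows that a condition of this kind is necessary.

\begin{problem}
\label{problem}
Find a neural operator $\mathcal N_\theta$ which maps all of $K$ into $\mathcal U$ and for which $u\circ J(\mathcal N_\theta(u))$ predicts $\Phi_{\dt}(u)$ in $L^2(\mu,K)$ almost as well as $u\circ\Ksel(u)$ does.
\end{problem}

\section{Diffeomorphic Approximation without Selection}
\label{sec:results}

Problem \ref{problem} asks for a small error in the field, and this does not require the network to be close to the selector. Our plan is to \emph{fix one path of deformations in advance and learn only where to stop on it}.

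\subsection{Density on Bounded Sets}
\label{sec:density}

Let $B=\{u\in U:\norm{u}_{s+1}\le R\}$ be a ball containing $K$. We give $B$ the metric $\norm{u-u'}_\infty$, and continuity on $B$ always refers to this metric.

The space $B$ is compact. Indeed, any sequence in $B$ has a subsequence converging weakly in $U$ to a point of $B$, and this convergence is uniform because the Sobolev embedding $U\hookrightarrow C(M,\mathbb R^m)$ is compact. The same is true of every closed ball of $U$. Since an open subset of $U$ is a countable union of closed balls, the uniform metric and the norm of $U$ give $B$ the same Borel sets. It is clear from \eqref{networks} that $\mathscr F\subset C(B)$ and $\mathscr N\subset C(B,\Xs)$.

\begin{lem}
\label{lem:density}
Let $h_1,\dots,h_n\in C(B)$ and $v_1,\dots,v_n\in\Xs$. For every $\eta>0$ there is $\mathcal N\in\mathscr N$ with
\begin{equation*}
\sup_{u\in B}\Big\|\mathcal N(u)-\sum_{j=1}^nh_j(u)v_j\Big\|_s<\eta .
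\end{equation*}
\end{lem}

The estimate holds on the whole ball. There is therefore no exceptional set of inputs on which the network would have to be cut off.

\subsection{Approximation along a Path}
\label{sec:path}

For each input, define the least error available in the chart by
\begin{equation*}
e_*(u)=\inf_{v\in\mathcal U_0}\norm{\Phi_{\dt}(u)-u\circ J(v)}_s .
\end{equation*}
The infimum need not be attained.

\begin{thm}
\label{thm:main}
Let $\Phi_{\dt}:U\to V$ be Borel measurable with $\norm{\Phi_{\dt}}_{L^2(\mu,K)}<\infty$. Then $e_*\in L^2(\mu,K)$, and for every $\varepsilon>0$ there is $\mathcal N_\theta\in\mathscr N$ with $\mathcal N_\theta(B)\subset\mathcal U_0$ and
\begin{equation}
\label{main}
\norm{\Phi_{\dt}-\Psi(J\circ\mathcal N_\theta(\cdot),\cdot)}_{L^2(\mu,K)}<\norm{e_*}_{L^2(\mu,K)}+\varepsilon .
\end{equation}
\end{thm}

No map into $\mathcal U_0$ has error below $e_*(u)$ at any input. Thus $\norm{e_*}_{L^2(\mu,K)}$ is exactly the infimum of the error over networks with values in $\mathcal U_0$.

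\subsection{Connection to Registration Selectors}
\label{sec:selectors}

A selector is one competitor in the definition of $e_*$, which solves Problem \ref{problem}.

\begin{cor}[{\cite[Theorem 4]{tbn}}]
\label{cor:tbn}
Let $\Phi_{\dt}:U\to V$ be continuous and satisfy \eqref{step} on the bounded set $K$, and let $J$ be as in (a) or (b). For every $\varepsilon>0$ there is a neural operator $\mathcal N_\theta:K\to\mathcal U$ such that, for every selector $\Ksel$,
\begin{equation}
\label{tbn}
\norm{\Phi_{\dt}-\Psi(J\circ\mathcal N_\theta(\cdot),\cdot)}_{L^2(\mu,K)}<\norm{\Phi_{\dt}-\Psi(\Ksel(\cdot),\cdot)}_{L^2(\mu,K)}+\varepsilon .
\end{equation}
For any other continuous $J$, the same holds for every selector with $\Ksel(u)\in J(\mathcal U_0)$ for almost all $u\in K$.
\end{cor}

In particular, \eqref{tbn} holds in every connected chart in which $J^{-1}\circ\Ksel$ is defined.

\textbf{Role of the Chart.} The inequality can fail when the selector leaves $J(\mathcal U_0)$. On $M=\mathbb T^1$, let $J(v)=\id+v$ and $\Phi_{\dt}(u)=u(\cdot+\pi\bar u)$, where $\bar u$ is the mean of $u$. Let $K$ consist of the fields $u_t=A\sin+\,t$ for $0\le t\le1$, and let $\mu$ give mass $1/2$ to each of $u_0$ and $u_1$. A selector equals $\id$ at $u_0$, with no error. Write its value at $u_1$ as $J(w)$. Comparison with the rotation by $\pi$ bounds the error there by
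\[
A\norm{\sin\circ J(w)+\sin}_s\le C,
\]
with $C$ independent of $A$. Put $S=\norm{\sin}_s$ and take $A>C/S$. Choose small balls around $0$ and $w$ on which, respectively,
\[
\norm{\sin\circ J(v)-\sin}_s<S\qquad\text{and}\qquad\norm{\sin\circ J(v)+\sin}_s<S .
\]
These two norms sum to at least $2S$, so the balls are disjoint. Let $\mathcal U$ be either the first ball or the union of both. A continuous map $K\to\mathcal U$ stays in one ball, so its error exceeds $AS$ at $u_1$ or at $u_0$. Its error in $L^2(\mu,K)$ therefore exceeds that of the selector by at least $(AS-C)/\sqrt2$.

\section{Conclusion}
\label{sec:conclusion}

The approximation theorem for diffeomorphic neural operators follows from the continuity of composition, the compactness of a Sobolev embedding and the connectedness of the chart. The geometry of the registration problem is needed only to check that its minimizers lie in that chart.

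\textbf{Extensions.} The proof of Theorem \ref{thm:main} applies to any continuous action $\Diffs\times U\to V$ which is linear in the field. One may also add a continuous nonnegative penalty on $v$ to the squared error, since such a penalty is bounded near a compact path. The same networks then approach the least expected regularized energy available in $\mathcal U_0$.

\textbf{Outlook.} Like the original theorem, the result concerns one time step and gives no bound on the width. We have not addressed the multi-step estimate of \cite[Corollary 5]{tbn}. A quantitative version would need to control the number of vertices on the path and the regularity of the index which chooses among them.

\appendix
\section{Proofs for Section \ref{sec:results}}
\label{app:proofs}

We use two textbook density theorems for a compact metric space $B$. A subalgebra of $C(B)$ which contains the constants and separates points is dense (Stone--Weierstrass). The space $C(B)$ is dense in $L^1$ of any finite Borel measure on $B$.

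\subsection{Section \ref{sec:density}}
\label{app:density}

\begin{proof}[Proof of Lemma \ref{lem:density}]
As $\sigma$ is not a polynomial, for each $k\ge0$ there is $t_k\in\mathbb R$ with $\sigma^{(k+1)}(t_k)\ne0$. Both layers are handled by the identity
\begin{equation}
\label{derivative}
\partial_\lambda^k\partial_\tau\,\sigma(t_k+\lambda y+\tau z)\big|_{\lambda=\tau=0}=\sigma^{(k+1)}(t_k)\,y^kz .
\end{equation}

Suppose that every $f\in\mathscr F$ agrees at $u,u'\in B$. This applies to the functionals $\int_M\sigma(t_1+\lambda a\cdot u+\tau b)\,dx$. Differentiating under the integral and using \eqref{derivative} with $k=1$ gives $\int_M a\cdot(u-u')\,b\,dx=0$ for all $a\in\mathbb R^m$ and $b\in\mathcal P$, so $u=u'$. Thus the linear space $\mathscr F$ separates points. The span of $\{e^f:f\in\mathscr F\}$ is then an algebra which contains $1$ and separates points, so it is dense in $C(B)$.

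Let $\overline{\mathscr N}$ be the closure of $\mathscr N$ in $C(B,\Xs)$, and fix $f\in\mathscr F$, $b\in\mathcal P$ and $i$. The maps $u\mapsto\sigma(t_k+\lambda f(u)+\tau b)X_i$ belong to $\mathscr N$, and so do their difference quotients in $(\lambda,\tau)$. The function $\sigma(t_k+\lambda y+\tau b(x))$ is smooth in $(\lambda,\tau,y,x)$, and $(y,x)$ ranges over the compact set $f(B)\times M$. Hence the quotients for the derivative \eqref{derivative} converge uniformly in $(u,x)$, as does each of their $x$-derivatives. They therefore converge in $C(B,\Xs)$, which gives $f^k\,bX_i\in\overline{\mathscr N}$ for all $k\ge0$.

Summing the exponential series gives $e^f\,bX_i\in\overline{\mathscr N}$. The functions $e^f$ and the fields $bX_i$ have dense spans, so $hv\in\overline{\mathscr N}$ for all $h\in C(B)$ and $v\in\Xs$. The lemma follows by linearity.
\end{proof}

\noindent\emph{Remark.} If $\sigma$ is a polynomial of degree at least two, the separation argument is unchanged. Replace the outer activation in \eqref{networks} by its $q$-fold iterate, which adds $q-1$ pointwise layers. The iterate has degree at least $2^q$, so the argument yields $f^k\,bX_i$ for all $k<2^q$. Truncating the exponential series proves the lemma with $q$ depending on the target and on $\eta$. Theorem \ref{thm:main} and Corollary \ref{cor:tbn} thus hold, with deeper networks, for every smooth activation which is not affine.

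\subsection{Section \ref{sec:path}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $c(u,v)=\norm{\Phi_{\dt}(u)-u\circ J(v)}_s^2$. This is Borel in $u$ and continuous in $v$.

\emph{The path.} Choose a dense sequence $v_1=0,v_2,v_3,\dots$ in $\mathcal U_0$ such that each segment $[v_j,v_{j+1}]$ lies in $\mathcal U_0$. To do so, start from any dense sequence beginning at $0$, join consecutive terms by polygonal paths in the connected open set $\mathcal U_0$, and insert their vertices. As $n\to\infty$, the functions $\min_{j\le n}c(\cdot,v_j)$ decrease to $e_*^2$, and the first of them is integrable on $K$. So $e_*\in L^2(\mu,K)$, and we can fix $n$ with
\begin{equation}
\label{finite}
\int_K c(u,v_{\ell(u)})\,d\mu(u)<\big(\norm{e_*}_{L^2(\mu,K)}+\varepsilon\big)^2 ,
\end{equation}
where $\ell(u)$ is the least index $j\le n$ minimizing $c(u,v_j)$. The function $\ell$ is Borel, since it is defined by finitely many comparisons of Borel functions. The path through $v_1,\dots,v_n$ is
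\begin{equation*}
\gamma(t)=\sum_{j=1}^n\max\{0,1-|t-j|\}\,v_j,\qquad 1\le t\le n .
\end{equation*}
It satisfies $\gamma(j)=v_j$, and its image $\Gamma$ is a compact subset of $\mathcal U_0$.

\emph{The networks.} Approximate $\ell$ in $L^1(B,\mu)$ by continuous functions, truncate them to $[1,n]$ and pass to a subsequence. This gives continuous $g_k:B\to[1,n]$ with $g_k\to\ell$ almost everywhere. Each $\gamma\circ g_k$ has the form treated in Lemma \ref{lem:density}, so there are $\mathcal N_k\in\mathscr N$ with
\begin{equation}
\label{near}
\sup_{u\in B}\norm{\mathcal N_k(u)-\gamma(g_k(u))}_s<1/k .
\end{equation}
In particular, $\mathcal N_k(u)\to v_{\ell(u)}$ for almost every $u\in B$.

\emph{The limit.} By the continuity of \eqref{action} and of $J$, the set $\{(v,u)\in\mathcal U_0\times U:\norm{u\circ J(v)}_s<1\}$ is open in $\Xs\times U$. It contains the compact set $\Gamma\times\{0\}$. Hence, for some $r>0$, it contains every $(v,u)$ with $v$ within distance $r$ of $\Gamma$ and $\norm{u}_{s+1}\le r$. For $k>1/r$, the bound \eqref{near} and the linearity of $u\mapsto u\circ J(v)$ now give
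\begin{equation*}
\mathcal N_k(u)\in\mathcal U_0\qquad\text{and}\qquad c(u,\mathcal N_k(u))\le\big(\norm{\Phi_{\dt}(u)}_s+R/r\big)^2\qquad\text{for all }u\in B .
\end{equation*}
By dominated convergence, $\int_Kc(u,\mathcal N_k(u))\,d\mu(u)$ tends to the left side of \eqref{finite}. So $\mathcal N_\theta=\mathcal N_k$ satisfies \eqref{main} for all large $k$.
\end{proof}

\subsection{Section \ref{sec:selectors}}

\begin{proof}[Proof of Corollary \ref{cor:tbn}]
By \eqref{step}, $\Phi_{\dt}$ is bounded on $K$, so Theorem \ref{thm:main} applies. Whenever $\Ksel(u)\in J(\mathcal U_0)$ we have $e_*(u)\le\norm{\Phi_{\dt}(u)-u\circ\Ksel(u)}_s$. If this holds almost everywhere on $K$, then \eqref{main} implies \eqref{tbn}.

It remains to see that, in cases (a) and (b), every minimizer for $u\in K$ lies in $J(\mathcal U_0)$. In case (a), $D$ is connected because it is a ball of a length metric. So $J^{-1}(D)$ is connected and contains $0$, which gives $D\subset J(\mathcal U_0)$. In case (b), a minimizer is at finite distance from $\id$, so it is the endpoint of a path $\varphi_t$ in $\Diffs$ starting at $\id$. Lifting $\varphi_t(x)-x$ from $\mathbb T^d$ to $\mathbb R^d$ gives a path $w_t$ in $\Xs$ with $w_0=0$ and $\varphi_t=\id+w_t \bmod 2\pi$. The determinant $\det(I+\nabla w_t)$ starts at $1$ and never vanishes, so this path stays in $\mathcal U_0$.
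\end{proof}

\end{document}
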